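# The Price of Correlation in Reinforcement Learning with Approximate Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored models make reinforcement learning (RL) tractable in high dimension, but real systems factorize only approximately. Lu, Shi, Chen, Wu and Wierman proposed an approximate factorization framework in which one simulator call serves many components at once. Their sample complexity depends on the largest component, and the approximation error enters only as an additive bias. We determine how far this guarantee can hold. Suppose there are $K$ components, the discount factor is $\gamma$, and the approximation error is $\Delta$ in total variation. We show that correlation between components multiplies the sample complexity by $1+K\Delta/(1-\gamma)$, up to logarithmic factors. Our lower bound applies to every adaptive algorithm, even when all marginals are exactly local. Hence the original guarantee is not attainable in general: there are problems for which it promises a sample size nearly linear in the dimension, while a nearly quadratic one is necessary. We match the lower bound with a new estimator built from the original synchronous samples. We also locate, up to a constant factor, the accuracy level beyond which the extra cost disappears.

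## 1 Introduction

Let $H=(1-\gamma)^{-1}$. With a generative model, estimating the optimal Q-function of a Markov decision process (MDP) to accuracy $\epsilon$ takes about $|\mathcal S||\mathcal A|H^3/\epsilon^2$ samples (Azar et al., 2013). This is exponential in the number of state and action variables. Factored MDPs avoid this growth by assuming that the next state consists of $K$ conditionally independent components, each depending on a few current variables (Kearns and Koller, 1999; Osband and Van Roy, 2014).

Lu et al. (2024) extend this model in two directions. First, they allow an approximation error $\Delta$, which covers both neglected dependencies and correlation between components. Second, they sample *synchronously*, so that one next state is used to estimate many components. Their two main theorems state that a number of samples of order

$$
D_{\rm sync}=\frac{C\Lambda H^3}{\epsilon^2}\tag{1}
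$$

gives error at most $\epsilon+\gamma\mathcal E$, where $\mathcal E=H^2\Delta$. Here $C$ is the number of distinct state-action pairs sampled. For sparse schemes, it is of the order of the largest scope set. The factor $\Lambda$ is essentially $\log(|\mathcal S||\mathcal A|)$. Compared with sampling each component separately, (1) saves a factor of up to $K$.

The two extensions work against each other. One next state is worth $K$ observations when its components are independent, and approximate factorization relaxes precisely this independence. We therefore ask: *how much of the saving from synchronous sampling survives a small amount of correlation?*

### 1.1 Contributions

The table gives our answer for $\mathcal E\le\epsilon\le H/50$. Tildes hide powers of $\log(KC/\Delta)$. They never hide $\Lambda$, which grows linearly with the dimension.

| Regime | Worst-case sample complexity | Result |
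|---|---|---|
| $K\Delta\le 1-\gamma$ | $\widetilde O(D_{\rm sync})$ | Theorem 2(a) |
| $K\Delta\gg 1-\gamma$ and $\epsilon\lesssim C\mathcal E$ | $\widetilde\Theta\big(D_{\rm sync}\cdot\frac{K\Delta}{1-\gamma}\big)$ | Theorems 1 and 2(a) |
| $\epsilon\ge4(C+1)\mathcal E$ | $O(D_{\rm sync})$ | Theorem 2(b) |

**A Lower Bound for All Algorithms.** We construct MDPs in which correlation is the only source of approximation error, and every algorithm needs $\widetilde\Omega(D_{\rm sync}KH\Delta)$ samples (cf. Theorem 1). The construction requires $H$ to be at least polylogarithmic. It shows that guarantee (1) is false in the generality stated, and that neither another estimator nor adaptive sampling can restore it.

**A Matching Model-Based Algorithm.** For every factorization scheme, we attain error $\epsilon+\gamma\mathcal E$ with $\widetilde O(D_{\rm sync}(1+KH\Delta))$ samples (cf. Theorem 2). We keep the sampling design of Lu et al. and change how the samples are combined. The main step is a variance inequality for distributions that are close to the product of their own marginals.

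**Maximum Versus Sum.** When $\Delta$ is unknown and the bias must stay within a constant multiple of $\mathcal E$, our bound becomes $\widetilde O(C\Lambda H^3/\epsilon^2+KC\Lambda H^2/\epsilon)$, and the second term is necessary (cf. Corollary 3). Thus the largest component governs the $\epsilon^{-2}$ term, while the sum over components returns in the $\epsilon^{-1}$ term.

### 1.2 Related Work

**Finite-Sample Analysis with a Generative Model.** The tabular rate goes back to Azar et al. (2013). Li et al. (2020) extended it to all accuracy levels, and Zurek and Chen (2026) settled it up to constants for nonadaptive sampling. Our passage from one-step errors to Q-function errors is a variant of the total-variance argument of Azar et al.

**Factored MDPs.** Regret bounds under exact factorization appear in Tian et al. (2020), Chen et al. (2021), and Rosenberg and Mansour (2021). From the last paper we borrow the idea of spreading a computation over several transitions to keep scopes small. Lu (2026) gives minimax bounds for constrained factored MDPs with a generative model, again under exact factorization. The closest work is Lu et al. (2024), whose framework, error criterion and sampling design we use. We know of no earlier lower bound that isolates the sample cost of correlation in this framework.

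**RL with Misspecified Models.** Du et al. (2020) and Lattimore et al. (2020) show that misspecified linear features can force a choice between amplified error and exponentially many queries. We also hide an exceptional region from the learner, as they do. In our setting, however, unamplified bias is achievable with polynomially many samples, and the task is to find the polynomial.

**Statistical and Algebraic Tools.** Our estimator is a median of generalized U-statistics (Hoeffding, 1948; Nemirovsky and Yudin, 1983). The hard instances use the limited independence of random polynomials (Joffe, 1974) and fast multipoint evaluation (Borodin and Moenck, 1974).

## 2 Model and Background

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r:\mathcal X\to[0,1]$ on $\mathcal X=\mathcal S\times\mathcal A$, and a discount factor $\gamma\in(0,1)$. For $g:\mathcal S\to\mathbb R$, let $Pg(x)$ and $\operatorname{Var}_x(g)$ be the mean and variance of $g$ under $P(\cdot\mid x)$. The optimal Q-function satisfies $Q^*=r+\gamma PV^*$ with $V^*(s)=\max_aQ^*(s,a)$, and it takes values in $[0,H]$.

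The learner knows everything except $P$. A query at $x$ returns an independent sample from $P(\cdot\mid x)$, and queries may be adaptive and randomized. The goal is to make $\|\widehat Q-Q^*\|_\infty$ small. We write $\mathrm{TV}$ for total variation distance.

## 3 Approximate Factorization and Synchronous Sampling

### 3.1 The Approximation Error

We recall the framework of Lu et al. (2024). States and actions are vectors. A scheme $\omega$ partitions the state coordinates into components $Z_1^S,\dots,Z_K^S$. It assigns to component $k$ a scope $Z_k^P$ of state-action coordinates. We write $x[Z]$ and $\mathcal X[Z]$ for projections onto $Z$.

Let $P_k(\cdot\mid y)$ be the marginal of $P(\cdot\mid y)$ on component $k$. Define

$$
\Delta_\omega(P)=\max\Big\{\mathrm{TV}\Big(P(\cdot\mid x),\ \bigotimes_{k=1}^KP_k(\cdot\mid y_k)\Big)\ :\ x,y_1,\dots,y_K\in\mathcal X,\ \ y_k[Z_k^P]=x[Z_k^P]\ \ \forall k\Big\}.\tag{2}
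$$

Lu et al. also allow mixtures over the $y_k$. By convexity, this does not change the maximum.

Their printed definition uses the largest entrywise difference in place of total variation. That quantity cannot control the bias: appending $j$ fresh fair bits to the state divides it by $2^j$ and changes no value. Their bias proof needs a row-wise norm, so we use (2). The entrywise error is at most (2), so our lower bound holds under both definitions.

### 3.2 Synchronous Sampling

An *entry set* is a set $\mathcal D\subseteq\mathcal X$ whose projection onto each scope $Z_k^P$ is all of $\mathcal X[Z_k^P]$. Put

$$
C=|\mathcal D|,\qquad \Lambda=\log\big(2|\mathcal X[\cup_kZ_k^P]|/\delta\big),
$$

where $\delta\in(0,1)$ is the failure probability.

Lu et al. build an entry set by discarding scopes strictly contained in others and coloring the rest, so that scopes of one color are disjoint. Each color contributes as many entries as its largest scope set. Our upper bounds hold for any entry set, including this one.

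### 3.3 An Illustrative Example

Consider $K$ machines, each failing with probability $\Delta/K$. In one system they fail independently, and in another they always fail together. The two systems have the same marginals and are within $\Delta$ in total variation. Yet a failure is observed about every $1/\Delta$ samples in the first, and every $K/\Delta$ samples in the second.

This example alone gives no lower bound, because the learner can ignore all failures at the cost of the permitted bias. The next section makes the concealed events much more important than that bias.

## 4 A Lower Bound for Approximately Factorized MDPs

### 4.1 Instance Design

The state contains *dials* with $L$ positions each, groups of *sensors*, and a *key*. Each group of sensors depends on one dial. A sensor normally emits a uniform point of $\mathbb F^2$, where $\mathbb F$ is a finite field. If its dial is in a secret position, it occasionally emits a point on the graph of a secret polynomial. Reward begins after some sensor hits the graph of the polynomial stored in the key.

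When many dials are correct, the sensors are independent. The state with all dials correct and the correct key then has a large value.

When few dials are correct, the informative emissions of a group occur together and repeat one point. This preserves every marginal and changes the joint law very little, but it greatly reduces the number of distinct points revealed. Until the learner has more points than the polynomial has coefficients, the points look uniform and give no clue to the dials.

### 4.2 Sample Complexity Lower Bound

The proof of the following theorem is in Appendix B.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $n,L\ge2$ be integers and let $\Delta\in(0,1)$. Put $\ell=\lceil\log_2(n^2L/\Delta)\rceil$ and $\mathcal E=H^2\Delta$. Suppose that*

$$
H\ge\ell^c,\qquad nH\Delta\ge\ell,\qquad \mathcal E\le\epsilon\le\min\{L\mathcal E/250,\ H/50\}.
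$$

*Then there are a scheme $\omega$, a reward depending on one bit, and a family of kernels such that:*

1. *Both $K$ and $\log_2|\mathcal X|$ lie in $[n,n\ell^c]$, and the largest scope set has size $2L$. Five colors suffice in Section 3.2, and they give an entry set with $C\le3L$.*
2. *Every kernel in the family has $\Delta_\omega(P)\le\Delta$. Each marginal $P_k(\cdot\mid x)$ depends only on $x[Z_k^P]$.*
3. *Suppose an algorithm makes at most $D$ queries and achieves $\|\widehat Q-Q^*\|_\infty\le2\epsilon$ with probability at least $2/3$ on every kernel in the family. Then*

$$
D\ \ge\ \frac{n^2LH^4\Delta}{41000\,\ell\,\epsilon^2}\ =\ \widetilde\Omega\left(\frac{CH^3\log|\mathcal X|}{\epsilon^2}\cdot\frac{K\Delta}{1-\gamma}\right).
$$

**Comparison to Prior Work.** Take $\epsilon=1/2$, $L=250$, $\Delta=\epsilon/H^2$ and $H=(\log n)^{2c}$, and let $n$ grow. Both main theorems of Lu et al. (2024) promise error $\epsilon+\gamma\mathcal E\le2\epsilon$ from $n\log^{O(1)}n$ samples. Theorem 1 shows that $n^2/\log^{O(1)}n$ samples are necessary.

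The difficulty in their model-based proof lies in their Appendix D.2. There, a product of empirical marginals computed from shared samples is treated as an average of independent draws from the product kernel.

**Reach of the Lower Bound.** The hard MDPs have one action, so the bound applies already to policy evaluation. It also applies to learning a policy that is $\epsilon$-optimal at every state (see the end of Appendix B). The algorithm is unrestricted, so choosing a different scheme does not help.

## 5 Model-Based Reinforcement Learning under Correlation

### 5.1 Algorithm Design

Fix an entry set $\mathcal D$. For each $k$ and $x$, choose an entry $y_k(x)\in\mathcal D$ that agrees with $x$ on $Z_k^P$, in a way that depends only on $x[Z_k^P]$. A *batch* consists of $N\ge2$ independent next states from each entry.

For a given $x$, the components fall into *blocks* $G_y=\{k:y_k(x)=y\}$. Reading a whole block from one sample preserves its correlation and can add $\Delta$ to the bias. Reading its components from distinct samples removes that bias, but requires enough samples. We therefore use a threshold $M\in\{0,N/2\}$:

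- A block with more than $M$ components is kept whole, as one *unit*.
- Every other block is split, and each of its components is a unit.

Each entry then has at most $N/2$ units. Independently for each entry, choose a uniformly random injection from its units to its $N$ samples. Call the combined assignment $\iota$. Let $Y^\iota\in\mathcal S$ be the state obtained by copying each unit from its assigned sample. The *reassembled kernel* of the batch is

$$
\widehat P(s'\mid x)=\Pr_\iota(Y^\iota=s'),\tag{3}
$$

with the samples held fixed.

> **Algorithm 1: Median Q-Value Iteration with Reassembled Samples**
>
> **Input:** entry set $\mathcal D$, batch size $N$, threshold $M$.
>
> 1. Let $J$ be the smallest odd integer with $J\ge8\Lambda$. Draw $J$ independent batches.
> 2. Form their reassembled kernels $\widehat P^{(1)},\dots,\widehat P^{(J)}$ by (3).
> 3. With $V_Q(s)=\max_aQ(s,a)$, define
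> $$\widehat{\mathcal T}Q(x)=r(x)+\gamma\operatorname{median}_{j\le J}\widehat P^{(j)}V_Q(x).$$
>
> **Output:** the fixed point $\widehat Q$ of $\widehat{\mathcal T}$.

The operator $\widehat{\mathcal T}$ is monotone, and $\widehat{\mathcal T}(Q+b)=\widehat{\mathcal T}Q+\gamma b$ for constants $b$. It is therefore a $\gamma$-contraction, and its fixed point takes values in $[0,H]$. The algorithm makes $CNJ=O(CN\Lambda)$ nonadaptive queries.

### 5.2 Sample Complexity Guarantees

The proofs of the next two results are in Appendix C. We interpret $\Delta\log(e/\Delta)$ as $0$ when $\Delta=0$.

**Theorem 2.** *Let $\omega$ be any scheme, let $\Delta_\omega(P)\le\Delta\le1$, and put $\mathcal E=H^2\Delta$. For $\epsilon\in(0,H]$, each of the following holds with probability at least $1-\delta$.*

*(a) If $M=N/2$ and*

$$
N\ge\frac{40H^3}{\epsilon^2}\Big(1+KH\Delta\log\frac e\Delta\Big),
$$

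*then $\|\widehat Q-Q^*\|_\infty\le\epsilon+\gamma\mathcal E$.*

*(b) If $M=0$, $N\ge40H^3/\epsilon^2$ and $\epsilon\ge4(C+1)\mathcal E$, then $\|\widehat Q-Q^*\|_\infty\le\epsilon$.*

**Optimality.** Part (a) matches Theorem 1 in all parameters, up to powers of $\ell$. At $\Delta=0$ it gives (1), so the saving is real for exactly factored MDPs. Part (b) shows that the condition $\epsilon\le L\mathcal E/250$ in Theorem 1 is sharp up to a constant factor.

**Trade-Off Between Samples and Bias.** The algorithm uses $\Delta$ only through the choice of $N$. This gives a guarantee that holds for all kernels with one sample size.

**Corollary 3.** *Let $\alpha\ge2$ and $\epsilon\in(0,H]$. With*

$$
O\left(C\Lambda\Big[\frac{H^3}{\epsilon^2}+\frac{KH^2}{\alpha\epsilon}\log\frac{e\alpha H^2}{\epsilon}\Big]\right)
$$

*queries, Algorithm 1 achieves $\|\widehat Q-Q^*\|_\infty\le\epsilon+\alpha H^2\Delta_\omega(P)$ with probability at least $1-\delta$, for every $P$.*

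*Conversely, suppose the hypotheses of Theorem 1 hold with $\Delta=\epsilon/(\alpha H^2)$. On the scheme of that theorem, every algorithm with this guarantee for $\delta=1/3$ needs $\widetilde\Omega(KC\Lambda H^2/(\alpha\epsilon))$ queries.*

On the hard scheme, $KC$ equals $\sum_k|\mathcal X[Z_k^P]|$ up to logarithmic factors. Tolerating $\alpha$ times the bias divides this cost by $\alpha$, until $\alpha$ reaches the order of $C$ and the cost vanishes.

## 6 Conclusion

Correlation affects both the bias and the sample complexity of approximate factorization. In the worst case, synchronous sampling keeps its full saving while $K\Delta$ is below about $1-\gamma$. Beyond that point it loses a factor $K\Delta/(1-\gamma)$, unless the target error is of order $C\mathcal E$ or larger.

Several questions remain. Our bounds match only up to logarithmic factors, and only for $\epsilon\ge\mathcal E$. The lower bound concerns particular schemes, whose random components have logarithmically many bits, so it does not determine the rate of every scheme. We also make no claim of computational efficiency for (3).

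# Appendices

## A Preliminary Lemmas

We use two classical facts and one circuit construction.

**Lemma A.1** (Efron and Stein, 1981; Steele, 1986). *Let $U$ be a square-integrable function of independent random variables, and let $\mathbb E_i$ integrate out the $i$-th one. Then $\operatorname{Var}U\le\sum_i\mathbb E(U-\mathbb E_iU)^2$.*

**Lemma A.2** (Hoeffding, 1948). *A function $g$ on a finite product probability space can be written as $g=\sum_Sg_S$, where $S$ ranges over sets of coordinates. Each $g_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. Moreover, $\operatorname{Var}g=\sum_{S\ne\emptyset}\|g_S\|_2^2$.*

**Lemma A.3.** *Let $\ell\ge\max\{2,\log_2n\}$, and let $\mathbb F$ be the field with $2^{\ell+4}$ elements. Given a polynomial of degree less than $n$ over $\mathbb F$ and a fixed number, at most $n$, of points of $\mathbb F^2$, a Boolean circuit of size $n\ell^{O(1)}$ and depth $\ell^{O(1)}$ can decide whether some point lies on the graph of the polynomial. The circuit can have fan-in and fan-out at most two, with each gate reading only the preceding layer.*

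*Proof.* Fast multipoint evaluation uses a product tree and a remainder tree, each with $O(\log n)$ levels and total degree $O(n)$ per level (Borodin and Moenck, 1974; von zur Gathen and Gerhard, 2013, Chapters 9–10). All divisors are monic, so Newton iteration reduces each division to $O(\log n)$ polynomial multiplications. Degree-$j$ multiplication has circuits over $+,-,\times$ of size $j\log^{O(1)}j$ and depth $\log^{O(1)}j$ (Cantor and Kaltofen, 1991). Hence evaluation has arithmetic size $n\log^{O(1)}n$ and depth $\log^{O(1)}n$.

Each field operation or equality test takes $\ell^{O(1)}$ Boolean gates, and a binary tree combines the tests. Copying trees reduce the fan-out to two, at the cost of a constant factor in size and a logarithmic factor in depth. Inserting identity gates along wires makes the circuit layered and multiplies its size by at most a constant times its depth. ∎

## B Proof of Theorem 1

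**Step 1. Parameters.** Set

$$
B=\lceil40\epsilon/\mathcal E\rceil,\qquad T=B\ell,\qquad R=\lfloor n/T\rfloor,\qquad q=\frac{\Delta}{\ell R},\qquad|\mathbb F|=2^{\ell+4}.
$$

Since $\epsilon\ge\mathcal E$, we have $B\le41\epsilon/\mathcal E$. The hypotheses then give

$$
6B\le L,\qquad B\Delta\le\frac1H,\qquad T\le\frac{\ell}{H\Delta}\le n.
$$

In particular, $R\ge\max\{1,n/(2T)\}$. Also $TRq=B\Delta$ and $|\mathbb F|\ge16n^2L/\Delta$.

**Step 2. The scheme.** There is one action. The components are as follows.

- *Dials.* For $t\in[T]$, a component holds $d_t\in[L]$ and a dummy bit, as two substates. Its scope consists of both, and it never changes.
- *Sensors.* For each $t$, group $t$ contains $R$ components with scope $\{d_t\}$. Each holds a point of $\mathbb F^2$, stored as $2(\ell+4)$ binary substates.
- *Key.* A polynomial $\vartheta$ of degree less than $n$ is stored in $n(\ell+4)$ one-bit components. Each has itself as scope and never changes.
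- *Gates.* Each gate of the circuit in Lemma A.3, applied to the key and the sensors, is a one-bit component. Its scope is its set of inputs, and its next value is the gate function of their current values.
- *Flag.* The next value of this bit is the OR of its current value and the output gate. The reward equals the flag.

Both $K$ and $\log_2|\mathcal X|$ lie in $[n,n\ell^c]$ for a large enough constant $c$. Let $h$ be the layer of the output gate. Increasing $c$ if needed, we have $h+2\le\ell^c/2\le H/2$, so $\gamma^{h+2}\ge1/2$.

Each sensor scope is strictly contained in a dial scope, so it is discarded before coloring. Dial scopes have size $2L$ and meet no other remaining scope. Every other scope has at most two bits, and each bit lies in at most three scopes. The conflict graph thus has degree at most four, and five colors suffice. Giving all dials the same color yields $C\le2L+16\le3L$. This proves part 1.

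**Step 3. The kernels.** Only the sensors are random. Let $\nu_0$ be uniform on $\mathbb F^2$. For a polynomial $\theta$ of degree less than $n$, let $\nu_\theta$ be uniform on its graph. For $z\in[L]^T$, say that group $t$ *matches* if $d_t=z_t$. The kernel $P_{z,\theta}$ draws the sensors in one of two ways.

- *At least $\ell$ groups match.* The sensors are independent. Those in matching groups have law $(1-q)\nu_0+q\nu_\theta$, and the others have law $\nu_0$.
- *Fewer than $\ell$ groups match.* With probability $1-q$, all sensors are independent with law $\nu_0$. With probability $q$, a *burst* occurs. Each group then independently draws one point, from $\nu_\theta$ if it matches and from $\nu_0$ otherwise, and all its sensors copy that point.

The null kernel $P_0$ always follows the second rule, with no group treated as matching. The family consists of $P_0$ and all the $P_{z,\theta}$.

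The two rules give the same marginals, and a sensor's marginal depends only on its dial. So (2) is the largest distance from a row to the product of its own marginals. Under the first rule this distance is zero. Under the second, the sensor law is within $q$ of $\nu_0^{\otimes TR}$, and the product of its marginals is within $(\ell-1)Rq$ of $\nu_0^{\otimes TR}$. The distance is therefore at most $\ell Rq=\Delta$. This proves part 2.

**Step 4. Separation of values.** For dials $d$ and key $\vartheta$, define a *clean state* $x_{d,\vartheta}$ as follows. Every sensor holds the off-graph point $(0,\vartheta(0)+1)$. Every gate holds its value on this input. The flag and dummy bits are zero.

From this state, the sensor vectors at times $1,2,\dots$ are i.i.d. Let $p$ be the probability that such a vector contains a point on the graph of $\vartheta$, and let $\tau\ge1$ be the first time this happens. The flag turns on at time $\tau+h+1$. Hence

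$$
Q^*(x_{d,\vartheta})=H\gamma^{h+1}\,\mathbb E\gamma^\tau=H\gamma^{h+2}\frac{p}{1-\gamma+\gamma p}.\tag{4}
$$

Under $P_0$ every sensor is uniform, so $p\le n/|\mathbb F|\le\Delta/16$. Every clean state therefore has value at most $H^2p\le\epsilon/16$.

Under $P_{z,\theta}$, all $T\ge\ell$ groups match at $x_{z,\theta}$. There we have

$$
p\ge1-(1-q)^{TR}\ge1-e^{-B\Delta}\ge B\Delta/2.
$$

The right side of (4) increases with $p$, and $B\Delta/2\le1-\gamma$. Thus $Q^*(x_{z,\theta})\ge H^2B\Delta/8\ge5\epsilon$.

Consider the test that accepts if $\widehat Q\ge3\epsilon$ at some clean state. For an algorithm as in part 3, it accepts with probability at most $1/3$ under $P_0$, and at least $2/3$ under every $P_{z,\theta}$.

**Step 5. Indistinguishability.** We use the following lemma.

**Lemma B.1** (Proof in Appendix D.1). *Suppose an algorithm makes at most $D\le D_0:=nL/(12qT)$ queries. The law of its transcript under $P_0$ is within total variation $1/4$ of its law under $P_{z,\theta}$ with $z,\theta$ independent and uniform.*

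The test in Step 4 has advantage at least $1/3$. Therefore

$$
D>D_0=\frac{nLR}{12B\Delta}\ge\frac{n^2L}{24B^2\ell\Delta}\ge\frac{n^2LH^4\Delta}{24\cdot41^2\,\ell\,\epsilon^2}.
$$

This proves part 3. ∎

**Extension to Policy Learning.** Add a variable with values *start*, *run* and *quit*. At *start*, a binary action moves it permanently to one of the other two values. The reward is zero at *start*, the flag at *run*, and $5\epsilon/(2\gamma H)$ at *quit*.

From a clean state, quitting has value $5\epsilon/2$ and running has the value (4). Take a policy that is $\epsilon$-optimal at every state. Under $P_0$, it runs with probability below $1/2$ at every clean state. Under $P_{z,\theta}$, it runs with probability above $1/2$ at $x_{z,\theta}$. The new variable has known dynamics, so Step 5 applies unchanged.

## C Proofs of Theorem 2 and Corollary 3

The main estimate concerns a single batch.

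**Lemma C.1** (Proof in Appendix D.3). *Fix $x\in\mathcal X$ and $g:\mathcal S\to[0,1]$, and let $U=\widehat Pg(x)$. Put $\Delta'=\Delta\log(e/\Delta)$. If $M=N/2$, then*

$$
|\mathbb EU-Pg(x)|\le\Big(1+\frac{2K}N\Big)\Delta,\qquad\operatorname{Var}U\le\frac{\operatorname{Var}_x(g)+3K\Delta'}N.
$$

*If $M=0$, then*

$$
|\mathbb EU-Pg(x)|\le(C+1)\Delta,\qquad\operatorname{Var}U\le\frac{\operatorname{Var}_x(g)+(C+1)\Delta}N.
$$

### C.1 Proof of Theorem 2

**Step 1. Concentration for two fixed functions.** Put $a=2/\sqrt N$ and $\lambda=a/(2\sqrt H)$. In both parts $N\ge40H$, so $2\lambda H\le1$. The maps

$$
\phi_+(v)=v-\lambda v^2,\qquad\phi_-(v)=v+\lambda(H-v)^2
$$

are therefore nondecreasing and 1-Lipschitz from $[0,H]$ to itself.

Let $W_\pm=\phi_\pm(V^*)$, and write $\sigma^2(x)=\operatorname{Var}_x(V^*)$. The functions $W_\pm$ do not depend on the data, and $\operatorname{Var}_x(W_\pm)\le\sigma^2(x)$.

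By Chebyshev's inequality, each $\widehat P^{(j)}W_\pm(x)$ is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median leaves this interval with probability at most $e^{-J/8}$. These random variables depend on $x$ only through $x[\cup_kZ_k^P]$.

Take a union bound, and apply Lemma C.1 to $W_\pm/H$. With probability at least $1-\delta$,

$$
\big|\operatorname{median}_j\widehat P^{(j)}W_\pm(x)-PW_\pm(x)\big|\le a\sigma(x)+\beta\quad\text{for all }x,\tag{5}
$$

where $\beta$ is as follows. In part (a), we have $K\Delta'/N\le1$ and take

$$
\beta=H\Delta+\frac{2HK\Delta}N+2H\sqrt{\frac{3K\Delta'}N}\ \le\ H\Delta+6H\sqrt{\frac{K\Delta'}N}.
$$

In part (b), we take

$$
\beta=H(C+1)\Delta+2H\sqrt{\frac{(C+1)\Delta}N}\ \le\ 2H(C+1)\Delta+\frac HN.
$$

**Step 2. Comparison with the fixed point.** Assume (5), and write $m=PV^*$. Then

$$
PW_+=m-\lambda m^2-\lambda\sigma^2,\qquad PW_-=m+\lambda(H-m)^2+\lambda\sigma^2.
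$$

Since $Q^*=(1-\gamma)(Hr)+\gamma m$, convexity gives

$$
(Q^*)^2\le H+\gamma m^2,\qquad(H-Q^*)^2\le H+\gamma(H-m)^2.
$$

Because $\phi_+$ is nondecreasing, $V_{\phi_+(Q^*)}=W_+$. It follows that

$$
\widehat{\mathcal T}\phi_+(Q^*)\le Q^*-\gamma\lambda m^2+\gamma(a\sigma-\lambda\sigma^2)+\gamma\beta\le\phi_+(Q^*)+\xi,
$$

where $\xi=\lambda H+a^2/(4\lambda)+\gamma\beta=a\sqrt H+\gamma\beta$. In the same way, $\widehat{\mathcal T}\phi_-(Q^*)\ge\phi_-(Q^*)-\xi$.

Since $1+\gamma H=H$, the operator $\widehat{\mathcal T}$ does not increase $\phi_+(Q^*)+H\xi$ and does not decrease $\phi_-(Q^*)-H\xi$. Iterating and using monotonicity, we get

$$
Q^*-H\xi\le\phi_-(Q^*)-H\xi\le\widehat Q\le\phi_+(Q^*)+H\xi\le Q^*+H\xi.
$$

**Step 3. Combining the bounds.** In part (a), the Cauchy–Schwarz inequality gives

$$
H\xi\le\gamma\mathcal E+2\sqrt{\frac{H^3}N}+6\sqrt{\frac{H^4K\Delta'}N}\le\gamma\mathcal E+\sqrt{\frac{40H^3(1+KH\Delta')}N}\le\gamma\mathcal E+\epsilon.
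$$

In part (b),

$$
H\xi\le2\sqrt{\frac{H^3}N}+2(C+1)\mathcal E+\frac{H^2}N\le\frac\epsilon3+\frac\epsilon2+\frac\epsilon{40}\le\epsilon.
$$

This proves the theorem. ∎

### C.2 Proof of Corollary 3

Let $\Delta_0=\epsilon/(\alpha H^2)$, and choose the smallest $N$ allowed by Theorem 2(a) for $(\epsilon,\Delta_0)$. Write $\Delta=\Delta_\omega(P)$.

Suppose first that $\Delta\le\Delta_0$. The function $\Delta\log(e/\Delta)$ is increasing on $[0,1]$, so this $N$ also suffices for $(\epsilon,\Delta)$. The error is at most $\epsilon+H^2\Delta$.

Suppose next that $\Delta>\Delta_0$. The same $N$ suffices for $(\epsilon',\Delta)$, where

$$
\epsilon'=\epsilon\sqrt{\Delta/\Delta_0}\le\frac\epsilon2+\frac\alpha2H^2\Delta.
$$

The error is then at most $\epsilon'+H^2\Delta\le\epsilon+\alpha H^2\Delta$. If $\epsilon'>H$, this bound holds trivially.

For the converse, the guarantee implies error at most $2\epsilon$ whenever $\Delta_\omega(P)\le\Delta_0$. Apply Theorem 1 with $\Delta_0$. ∎

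## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma B.1

By convexity of total variation, we may fix the internal randomness of the algorithm. We also reveal whether each reply was a burst, which can only increase the distance.

Fix $z$. Call a point *marked* if it is the common point of a group $t$ in a burst, at a query with $d_t=z_t$. Call a transcript *$z$-good* if:

1. every query has $d_t=z_t$ for fewer than $\ell$ values of $t$;
2. there are at most $n$ marked points;
3. the marked points have distinct first coordinates.

Take a $z$-good transcript of positive probability under $P_0$, with marked points $(v_i,w_i)_{i\le j}$. Its likelihood ratio under $P_{z,\theta}$ against $P_0$ is

$$
\prod_{i=1}^j|\mathbb F|\,\mathbf 1\{\theta(v_i)=w_i\}.
$$

A uniform polynomial of degree less than $n$ has independent uniform values at any $j\le n$ distinct arguments. So this ratio has mean one over $\theta$. The two laws therefore agree on $z$-good transcripts after averaging over $\theta$. Averaging over $z$ as well, the distance is at most the probability under $P_0$ that the transcript is not $z$-good.

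Under $P_0$, the transcript is independent of $z$. We bound the three ways of failing.

First, a given query violates condition 1 with probability at most

$$
\binom T\ell L^{-\ell}\le(eB/L)^\ell\le2^{-\ell}.
$$

Since $D_0=nLR/(12B\Delta)\le n^2L/(12\Delta)\le2^\ell/12$, condition 1 fails with probability at most $1/12$.

Second, the expected number of marked points is at most $DqT/L\le n/12$. By Markov's inequality, condition 2 fails with probability at most $1/12$.

Third, given $z$, whether a point is marked is decided before it is drawn. Each marked point is thus uniform given the earlier ones. The first $n$ marked points contain a repeated first coordinate with probability at most $n^2/(2|\mathbb F|)\le1/12$.

The three bounds sum to $1/4$. ∎

### D.2 A Variance Inequality for Nearly Independent Variables

Closeness in total variation alone would allow the variance of a sum of $m$ bounded terms to grow by order $m^2\Delta$. Equality of the marginals reduces this to about $m\Delta$ when the individual variances have a bounded sum. The example in Section 3.3 shows that order $m\Delta$ can occur.

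**Lemma D.1.** *Let the law of $(X_1,\dots,X_m)$ be within total variation $\Delta\le1$ of the product of its marginals. Suppose $|f_k|\le1$ and $\mathbb Ef_k(X_k)=0$ for all $k$. With $V=\sum_k\mathbb Ef_k(X_k)^2$,*

$$
\mathbb E\Big(\sum_kf_k(X_k)\Big)^2\le(1+2m\Delta)V+m\Delta\log(1/\Delta).
$$

*Proof.* The case $\Delta=0$ is immediate. Otherwise, couple $X$ with a vector $X'$ that has independent coordinates and the same marginals, so that $X=X'$ outside an event $\Gamma$. Enlarging $\Gamma$ with extra randomness, we may assume $\Pr(\Gamma)=\Delta$.

Independence of the $X'_k$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\Big(\sum_kf_k(X_k)\Big)^2\le V+m\sum_k\mathbb E[f_k(X_k)^2\mathbf 1_\Gamma].
$$

The variables $X_k$ and $X'_k$ have the same law and agree outside $\Gamma$. Hence

$$
\mathbb E[f_k(X_k)^2\mathbf 1_\Gamma]=\mathbb E[f_k(X'_k)^2\mathbf 1_\Gamma].
$$

The sum over $k$ therefore equals $\Delta\,\mathbb E[W\mid\Gamma]$, where $W=\sum_kf_k(X'_k)^2$.

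Now $W$ is a sum of independent variables in $[0,1]$ with total mean $V$, so $\mathbb Ee^W\le e^{(e-1)V}\le e^{2V}$. By Jensen's inequality,

$$
\mathbb E[W\mid\Gamma]\le\log\mathbb E[e^W\mid\Gamma]\le2V+\log(1/\Delta).
$$

Substituting this bound proves the lemma. ∎

### D.3 Proof of Lemma C.1

**Step 1. The mean.** For fixed $\iota$, distinct units read distinct samples. So $Y^\iota$ has law $\widetilde P=\bigotimes_u\mu_u$, where $\mu_u$ is the marginal on unit $u$ of the row at its entry. This law does not depend on $\iota$. Hence $\mathbb EU=\widetilde Pg$.

Taking $y_1=\dots=y_K=x$ in (2) shows that every row of $P$ is within $\Delta$ of the product of its marginals. The same holds after restriction to a block. Replacing each whole block by the product of its marginals thus costs at most $\Delta$ per block. The result is $\bigotimes_kP_k(\cdot\mid y_k(x))$, which is within $\Delta$ of $P(\cdot\mid x)$ by (2).

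If $b$ blocks are kept whole, we obtain

$$
\mathrm{TV}(\widetilde P,P(\cdot\mid x))\le(b+1)\Delta,\qquad v:=\operatorname{Var}_{\widetilde P}(g)\le\operatorname{Var}_x(g)+(b+1)\Delta.\tag{6}
$$

The second inequality holds because $(g-Pg(x))^2$ takes values in $[0,1]$. We have $b\le2K/N\le K$ when $M=N/2$, and $b\le C$ when $M=0$. This proves both bounds on the mean.

**Step 2. The influence of one sample.** Let $i$ index a sample at entry $y$, and let $\mathcal U_y$ be the set of units at $y$. For $u\in\mathcal U_y$, define

$$
f_{i,u}=\mathbb E_\iota\big[g(Y^\iota)-\mathbb E_ig(Y^\iota)\ \big|\ \iota(u)=i\big].
$$

The events $\{\iota(u)=i\}$ are disjoint, and each has probability $1/N$. Outside their union, $Y^\iota$ does not use sample $i$. Therefore

$$
U-\mathbb E_iU=\frac1N\sum_{u\in\mathcal U_y}f_{i,u}.\tag{7}
$$

With the other samples fixed, $f_{i,u}$ depends only on the unit-$u$ coordinates of sample $i$. It has mean zero, and $|f_{i,u}|\le1$.

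**Step 3. Summing the squared influences.** We claim that

$$
\sum_{i,u}\mathbb Ef_{i,u}^2\le Nv,\tag{8}
$$

where the sum runs over all samples $i$ and all units $u$ at the entry of $i$.

Write $g=\sum_Sg_S$ as in Lemma A.2, under $\widetilde P$ and with the units as coordinates. If $\iota(u)=i$, then

$$
g(Y^\iota)-\mathbb E_ig(Y^\iota)=\sum_{S\ni u}g_S(Y^\iota).
$$

Let $\iota,\iota'$ be independent assignments, both conditioned to send $u$ to $i$. Then

$$
\mathbb Ef_{i,u}^2=\mathbb E_{\iota,\iota'}\sum_{S,S'\ni u}\mathbb E\big[g_S(Y^\iota)\,g_{S'}(Y^{\iota'})\big].
$$

If $\iota(S)\ne\iota'(S')$, some sample is used by only one factor, and integrating it out gives zero. Otherwise the term is at most $(\|g_S\|_2^2+\|g_{S'}\|_2^2)/2$.

For given $S,\iota,\iota'$, at most one $S'$ satisfies $\iota(S)=\iota'(S')$. It exists only if the range of $\iota'$ contains the $|S|-1$ samples in $\iota(S)\setminus\{i\}$. At each entry, $\iota'$ selects at most half of the samples, uniformly without replacement. So this containment has probability at most $2^{1-|S|}$, also under the conditioning $\iota'(u)=i$.

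By symmetry between $(S,\iota)$ and $(S',\iota')$,

$$
\mathbb Ef_{i,u}^2\le\sum_{S\ni u}2^{1-|S|}\|g_S\|_2^2.
$$

Sum over $u$ and over the $N$ choices of $i$ for each $u$. Since $|S|2^{1-|S|}\le1$, we get (8).

**Step 4. Combining the bounds.** If $M=0$, each entry has at most one unit. Lemma A.1, (7) and (8) give $\operatorname{Var}U\le v/N$, and (6) finishes this case.

Now let $M=N/2$. At an entry with a split block, apply Lemma D.1 to sample $i$, with the other samples fixed. This gives

$$
\mathbb E_i\Big(\sum_{u\in\mathcal U_y}f_{i,u}\Big)^2\le(1+2K\Delta)\sum_{u\in\mathcal U_y}\mathbb E_if_{i,u}^2+|\mathcal U_y|\,\Delta\log(1/\Delta).
$$

The same inequality is trivial at an entry with one unit. Since $\sum_y|\mathcal U_y|\le K$, Lemma A.1, (7) and (8) yield

$$
N\operatorname{Var}U\le(1+2K\Delta)v+K\Delta\log(1/\Delta).
$$

Finally, $v\le1/4$, and (6) gives $v\le\operatorname{Var}_x(g)+2K\Delta$. Therefore

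$$
N\operatorname{Var}U\le\operatorname{Var}_x(g)+\tfrac52K\Delta+K\Delta\log(1/\Delta)\le\operatorname{Var}_x(g)+3K\Delta'.
$$

This completes the proof. ∎
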